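\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf The $m$th Gini index estimators: Unbiasedness for infinitely many orders characterizes gamma populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample $m$th Gini index is known to be unbiased for gamma populations at all sample sizes $n\ge m\ge2$. We prove two converses, valid for every non-negative, non-degenerate population with finite mean. The population is gamma if the estimator is unbiased at all large $n$ for infinitely many orders $m$. It is also gamma if the bias is merely $o(n^{-2})$ for a set of orders with $\sum 1/m=\infty$. Examples show that, in the second result, both the rate and the condition on the orders are best possible.
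\end{abstract}

\section{Introduction}\label{sec:01}

The $m$th Gini index of \cite{Gavilan2024} measures inequality by the expected range of $m$ observations relative to their expected total. For $m=2$ it is the Gini coefficient, whose estimator in \cite{Deltas2003} was shown by \cite{Baydil2025} to be unbiased under gamma sampling. \cite{VS2026a} extended this to every $m$. The property has since been obtained for linear order-statistic indices \citep{VS2026b} and for indices with a general homogeneous kernel \citep{VSQ2026}, and the bias has been computed for gamma mixtures \citep{VQ2026}. These works show that the gamma assumption is sufficient. \cite{Shih2025}, who derived the case $m=2$ from the independence property of \cite{Lukacs1955}, remarked that the argument does not give necessity. The closest characterizations of the gamma law start from hypotheses on whole distributions and require a density. \cite{LS2022} assume that the ratio of the range to the mean is independent of the mean, and \cite{VS2025} assume that every exponential tilt of the population is a rescaling of it.

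In this paper, we turn the theorem of \cite{VS2026a} into an equivalence and determine how nearly unbiased the estimators can be outside the gamma family. Theorem \ref{thm:exact} shows that exact unbiasedness for any infinite set of orders, however sparse, forces a gamma population. Theorem \ref{thm:second} reaches the same conclusion when the bias is only $o(n^{-2})$, provided the orders satisfy $\sum1/m=\infty$. Neither result assumes a density or any moment beyond the mean. The second is sharp in two ways: it fails with $O(n^{-2})$ in place of $o(n^{-2})$, and it fails for every set of orders with $\sum1/m<\infty$. One difficulty is that expected ranges, even all of them together, do not determine a distribution up to location. They determine only the odd part of its quantile function \citep{Papadatos2017}.

The paper is organized as follows. Section \ref{sec:02} studies the index under exponential tilting. Section \ref{sec:03} analyzes the bias and proves the two characterizations. Section \ref{sec:04} constructs the examples that show sharpness, and Section \ref{sec:05} concludes.

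\section{The $m$th Gini index under exponential tilting}\label{sec:02}

Throughout, $X$ is non-negative and non-degenerate, with distribution function $F$ and finite mean $\mu$, and $X_1,X_2,\ldots$ are independent copies of $X$. For $m\ge2$, put
\[
R_m=\max_{i\le m}X_i-\min_{i\le m}X_i,\qquad S_m=\sum_{i=1}^mX_i,\qquad
IG_m=\frac{\E[R_m]}{m\mu},\qquad T_m=R_m-IG_m\,S_m .
\]
Then $0<IG_m<1$, $\E[T_m]=0$ and $|T_m|\le S_m$. The sum is at least the maximum plus the minimum, and $S_m\max_iX_i\ge\sum_iX_i^2$. Hence
\begin{equation}\label{eq:basic}
\max_{i\le m}X_i\le\frac{S_m+R_m}{2},\qquad
S_m(S_m-R_m)\le2\Pi_m,\quad\text{where }\ \Pi_m=\sum_{i,j\le m,\ i\ne j}X_iX_j .
\end{equation}

Let $\LL(z)=\E[e^{-zX}]$. When $\LL(z)<\infty$, define the tilted law by ${\rm d}F_z(x)=e^{-zx}\dd F(x)/\LL(z)$. Denote by $\mu(z)=-\LL'(z)/\LL(z)$ its mean and by $r_m(z)$ the expected range of $m$ observations from it. For $z\ge0$, set
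\begin{equation}\label{eq:N}
N_m(z)=\E[T_me^{-zS_m}]=\LL^m(z)\{r_m(z)-r_m(0)\mu(z)/\mu\}.
\end{equation}
Thus $N_m\equiv0$ exactly when tilting leaves the $m$th Gini index unchanged. By uniqueness of Laplace transforms, this is equivalent to $\E[R_m\mid S_m]=IG_m\,S_m$. We first draw three consequences of such a regression.

\begin{proposition}\label{prop:reg}
Let $k\ge2$ and $0<c<1$. There is $\varepsilon=\varepsilon(k,c)>0$ such that every non-negative $X$ with mean $\mu\in(0,\infty)$ and $\E[R_k\mid S_k]=cS_k$ has the following properties:
\begin{enumerate}
\item[(i)] $\E[e^{\varepsilon X/\mu}]\le2$;
\item[(ii)] ${\rm Var}(X)\ge c^2\mu^2$;
\item[(iii)] the support of $X$ has an accumulation point in $(0,\infty)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Rescale so that $\mu=1$, and let $C=2k(k-1)/(1-c)$. For $j\ge0$, the regression and \eqref{eq:basic} give
\[
\E[X^{j+2}]\le\E[S_k^{j+2}]=\frac{\E[(S_k-R_k)S_k^{j+1}]}{1-c}\le C\,\E[X_1X_2S_k^j].
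\]
The last expectation is a polynomial with non-negative coefficients in the moments of order at most $j+1$, so all moments are finite. It equals $j!$ times the coefficient of $t^j$ in $(\Phi')^2\Phi^{k-2}$, where $\Phi(t)=\sum_j\E[X^j]t^j/j!$ is a formal series. By induction, the coefficients of $\Phi$ are bounded by those of the solution of
\[
y''=C(y')^2y^{k-2},\qquad y(0)=y'(0)=1 .
\]
This solution is analytic near $0$. Choose $\varepsilon$ below its radius of convergence with $y(\varepsilon)\le2$.

(ii) Since $R_k\le\sum_{i\le k}|X_i-\mu|$, we have $ck\mu=\E[R_k]\le k\sqrt{{\rm Var}(X)}$.

(iii) Suppose that the support $D$ has no such point. Then $X$ is discrete and every positive element of $D$ is an atom. By the regression, any sum $s$ of $k$ atoms has a representation as a sum of $k$ atoms with range at most $cs$, and one with range at least $cs$.

Assume first that $D$ has a least positive element $x$. If $0\in D$, then $0$ is an atom and all representations of $s=x$ have range $s$. If $0\notin D$, the only representation of $s=kx$ has range $0$. Both cases are impossible, so there are atoms $x_j$ decreasing strictly to $0$.

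Let $\theta=(1+c)/2<1$. Consider the statement $\mathcal A_i$: every sum $s$ of $i$ positive atoms is a sum of $i$ elements of $D$, each at most $\theta s$. By \eqref{eq:basic}, $\mathcal A_k$ holds. Assume $\mathcal A_i$ with $i\ge2$, and let $s$ be a sum of $i-1$ positive atoms. Apply $\mathcal A_i$ to $s+x_j$, and pass to a subsequence along which each of the $i$ summands converges in the closed set $D$. A summand with a positive limit is eventually constant. As $s+x_j$ is strictly decreasing, one of the limits is $0$, and dropping it gives $\mathcal A_{i-1}$. We arrive at $\mathcal A_1$, which is false.
\end{proof}

We next compute the first two derivatives of $N_m$ at $0$. The index and its estimator are scale invariant, so when the variance is finite we may replace $X$ by $\mu X/{\rm Var}(X)$ and assume that ${\rm Var}(X)=\mu$. Let $Q$ be the quantile function of $X$, and define on $[0,1]$
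\[
\psi_m(u)=1-u^m-(1-u)^m,\quad
W(u)=\int_0^u(\mu-Q)\dd v,\quad
V(u)=\int_0^u\{(Q-\mu)^2-\mu\}\dd v .
\]
Both $W$ and $V$ vanish at $0$ and $1$. The function $W$ is concave and positive on $(0,1)$. Integrals without limits are over $(0,1)$. The words \emph{even} and \emph{odd} refer to the reflection $u\mapsto1-u$, and we write $W=H+A$ with $H$ even and $A$ odd.

For a Borel function $g$ vanishing at $0$ and $1$, we have $\int_0^\infty g(F(x))\dd x=\int g\dd Q$ whenever either side exists. Also, $W(F(x))=\E[(X-\mu)\ind_{\{X>x\}}]$. So, if $\E[X^3]<\infty$ and $h$ is one of the functions $x$, $(x-\mu)^2$, $e^{-zx}$, Fubini's theorem gives
\begin{equation}\label{eq:stein}
\E[(X-\mu)h(X)]=\int_0^\infty h'(x)W(F(x))\dd x .
\end{equation}
This identity does not use the normalization. In particular, ${\rm Var}(X)=\int W\dd Q$.

\begin{proposition}\label{prop:der}
Suppose that $\E[X^3]<\infty$ and ${\rm Var}(X)=\mu$, and put $\kappa=\E[(X-\mu)^3]/\mu-2$. The measures $W\dd Q$ and $|V|\dd Q$ are finite, and
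\begin{equation}\label{eq:first}
\E[T_mS_m]=-\int\psi_m'\,(W\dd Q-Q\dd u).
\end{equation}
If this quantity is zero, then
\begin{equation}\label{eq:second}
\E[T_mS_m^2]=\int\psi_m''\,W^2\dd Q+\int\psi_m'\,\{V\dd Q+(2+\kappa)Q\dd u\}.
\end{equation}
\end{proposition}

\begin{proof}
The usual formulas for expected extremes give
\[
r_m(z)=\int_0^\infty\psi_m(F_z(x))\dd x,\qquad r_m(0)=-\int\psi_m'Q\dd u .
\]
We have $1-F_z(x)=\E[e^{-zX}\ind_{\{X>x\}}]/\LL(z)$. For $0\le z\le1$, its first two $z$-derivatives are therefore dominated by a multiple of $\E[(1+X^2)\ind_{\{X>x\}}]$, which is bounded and integrable in $x$. At $z=0$, the first two derivatives of $F_z(x)$ are $W(F(x))$ and $V(F(x))$. This proves the finiteness assertion and gives
\[
r_m'(0)=\int\psi_m'W\dd Q,\qquad r_m''(0)=\int(\psi_m''W^2+\psi_m'V)\dd Q .
\]
Now differentiate \eqref{eq:N}, using $\mu'(0)=-\mu$ and $\mu''(0)=(2+\kappa)\mu$.
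\end{proof}

\begin{proposition}\label{prop:K}
In the setting of Proposition \ref{prop:der}, suppose that $Q\in C^1(0,1)$ and that $Q'$ is locally absolutely continuous. Let $K(u)=\int_0^u(WQ'-Q)\dd v$.
\begin{enumerate}
\item[(i)] We have $K(1)=0$ and $\mu\kappa=-2\int W'K'\dd u$.
\item[(ii)] $X$ is gamma distributed if and only if $K\equiv0$.
\item[(iii)] Almost everywhere,
\begin{equation}\label{eq:key}
(W^2Q')'-VQ'-(2+\kappa)Q=WK''+W''K+2K'-\kappa Q .
\end{equation}
\item[(iv)] If $K'$ is even, then $HA''+H''A=H'$, and the odd part of the function in \eqref{eq:key} is $HK''+H''K+\kappa H'$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\tau=WQ'=Q+K'$. The substitution $x=Q(u)$ turns the right side of \eqref{eq:stein} into $\int h'(Q)\tau\dd u$.

(i) The choice $h(x)=x$ gives $\mu=\mu+K(1)$. The choice $h(x)=(x-\mu)^2$ gives $(2+\kappa)\mu=2\mu+2\int(Q-\mu)K'\dd u$, and $Q-\mu=-W'$.

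(ii) If $K\equiv0$, the choice $h(x)=e^{-zx}$ gives $-\LL'-\mu\LL=z\LL'$, so $\LL(z)=(1+z)^{-\mu}$. Conversely, the $\text{Gamma}(\mu,1)$ density $f$ satisfies $W(F(x))=xf(x)$, that is, $\tau=Q$.

(iii) The functions $V$ and $WW'-W+K$ both vanish at $0$ and have derivative $(W')^2-\mu$, so they coincide. Hence
\[
(W\tau)'-VQ'=W\tau'+\tau-KQ'=2\tau+WK''+W''K .
\]
Subtracting $(2+\kappa)Q$ gives \eqref{eq:key}.

(iv) Take odd parts in $K'=-WW''-\mu+W'$ for the first claim. For the second, note that $K$ is odd by (i), and that the odd part of $Q$ is $-H'$.
\end{proof}

\begin{remark}
The function $\tau$ is the Stein kernel \citep{Stein1986} evaluated at $Q(u)$. Part (ii) is the classical Stein characterization of the gamma law; see \cite{DZ1991}.
\end{remark}

\section{Unbiasedness characterizes gamma populations}\label{sec:03}

For $n\ge m$, the estimator of \cite{VS2026a} can be written as
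\[
\widehat{IG}_m=\binom{n-1}{m-1}^{-1}\frac1{S_n}
\sum_{1\le i_1<\cdots<i_m\le n}\Big(\max_{j\le m}X_{i_j}-\min_{j\le m}X_{i_j}\Big).
\]
We set it equal to $0$ when $S_n=0$, and denote its bias by $B_{m,n}=\E[\widehat{IG}_m]-IG_m$.

Formula \eqref{eq:bias} below is a form of the Laplace-transform representation in \cite{Baydil2025}, \cite{VS2026a} and \cite{Zou2025}. We use it to find the limit of $n^2B_{m,n}$ without further moment assumptions.

\begin{proposition}\label{prop:bias}
With $p_0=\PP(X=0)$, we have
\begin{equation}\label{eq:bias}
B_{m,n}=\frac nm\int_0^\infty N_m(z)\LL^{n-m}(z)\dd z-IG_m\,p_0^n .
\end{equation}
The limit $\ell_m=\lim_{n\to\infty}n^2B_{m,n}$ exists in $[-\infty,\infty]$. It is finite if and only if $\E[X^3]<\infty$ and $\E[T_mS_m]=0$, and then
\[
\ell_m=\frac{\E[T_mS_m^2]}{m\mu^3}.
\]
If $\ell_m=0$ and $\E[X^4]<\infty$, then $B_{m,n}=O(n^{-3})$.
\end{proposition}

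\begin{proof}
With the convention $0/0=0$, exchangeability gives $\E[\widehat{IG}_m]=(n/m)\E[R_m/S_n]$ and $(n/m)\E[S_m/S_n]=1-p_0^n$. Writing $1/S_n=\int_0^\infty e^{-zS_n}\dd z$ on $\{S_n>0\}$ yields \eqref{eq:bias}. Fubini's theorem applies because $|T_m|\le S_m$. The same bound gives
\begin{equation}\label{eq:Nbound}
|N_m|\le-m\LL'\LL^{m-1}.
\end{equation}

By \eqref{eq:Nbound}, the range $z>z_0$ contributes at most $\LL^n(z_0)$ to \eqref{eq:bias}, which is exponentially small. For small $z_0>0$ we have $\LL(z)\le e^{-\mu z/2}$ on $[0,z_0]$. The substitution $w=nz$ and dominated convergence then give
\[
n^{j+1}\int_0^{z_0}z^j\LL^{n-m}(z)\dd z\longrightarrow\frac{j!}{\mu^{j+1}} .
\]
Consequently, if $N_m(z)/z^2\to\beta\in[-\infty,\infty]$ as $z\downarrow0$, then $n^2B_{m,n}\to2\beta/(m\mu^3)$. Likewise, $N_m(z)=O(z^3)$ implies $B_{m,n}=O(n^{-3})$.

It remains to find $\beta$. By \eqref{eq:basic},
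\begin{equation}\label{eq:lower}
T_mS_m\ge(1-IG_m)S_m^2-2\Pi_m .
\end{equation}
Since $\Pi_m$ is integrable, $\E[T_mS_m]$ is defined in $(-\infty,\infty]$, and it is finite exactly when $\E[X^2]<\infty$. Monotone convergence, applied to the positive and negative parts of $T_m$, gives
\[
\frac{N_m(z)}z=-\E\Big[T_m\frac{1-e^{-zS_m}}z\Big]\longrightarrow-\E[T_mS_m].
\]
So $\beta=\pm\infty$ unless $\E[T_mS_m]=0$. In that case $\E[X^2]<\infty$, and hence $\Pi_mS_m$ is integrable. By \eqref{eq:lower}, $\E[T_mS_m^2]$ is then defined in $(-\infty,\infty]$, and it is finite exactly when $\E[X^3]<\infty$. As $(e^{-y}-1+y)/y^2$ is decreasing, monotone convergence gives
\[
\frac{N_m(z)}{z^2}=\E\Big[T_m\frac{e^{-zS_m}-1+zS_m}{z^2}\Big]\longrightarrow\frac12\E[T_mS_m^2].
\]
If this limit is $0$, Taylor's theorem gives $|N_m(z)|\le z^3\E[S_m^4]/6$, which proves the last assertion.
\end{proof}

We use M\"untz's theorem \citep[Section 4.2]{BE1995} in the following dual form. If $\Lambda$ is a set of positive integers with $\sum_{j\in\Lambda}1/j=\infty$, then a finite signed measure on $(0,1)$ whose moments of orders $j\in\Lambda$ all vanish is zero.

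\begin{theorem}\label{thm:exact}
Let $X$ be non-negative and non-degenerate, with finite mean. The following are equivalent:
\begin{enumerate}
\item[(a)] $X$ is gamma distributed;
\item[(b)] $B_{m,n}=0$ for all $n\ge m\ge2$;
\item[(c)] for infinitely many $m$, the sample sizes $n$ with $B_{m,n}=0$ satisfy $\sum1/n=\infty$;
\item[(d)] $\E[R_m\mid S_m]=IG_m\,S_m$ for infinitely many $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (a)$\Rightarrow$(b) is the theorem of \cite{VS2026a}. It also follows from \eqref{eq:N} and \eqref{eq:bias}, because tilting only rescales a gamma law. Clearly (b) implies (c).

Assume (c), and fix one of the orders $m$ in question. The substitution $v=\LL(z)$ turns \eqref{eq:bias} into $B_{m,n}=n\int g(v)v^{n-1}\dd v$, where
\[
g(\LL(z))=\frac{N_m(z)}{-m\LL'(z)\LL^{m-1}(z)},\qquad g=-IG_m\ \text{ on }(0,p_0].
\]
By \eqref{eq:Nbound}, $|g|\le1$. M\"untz's theorem gives $g=0$ almost everywhere. Thus $N_m\equiv0$, and (d) follows.

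Assume (d) for $m$ in an infinite set $M$. Fix $k\in M$, and let $c=IG_k$ and $\varepsilon=\varepsilon(k,c)$. We prove (a) in three steps.

\smallskip\noindent\emph{Step 1: the tilted means.}
Let $\lambda=\sup\{s:\E[e^{sX}]<\infty\}$, which is positive by Proposition \ref{prop:reg}(i). Tilting does not change the conditional law of a sample given its sum. Hence every $F_z$ with $z>-\lambda$ satisfies the regressions in (d), with the same constants. By Proposition \ref{prop:reg}(ii),
\[
\Big(\frac1{\mu(z)}\Big)'=\frac{{\rm Var}(F_z)}{\mu^2(z)}\ge c^2 .
\]
As $1/\mu(z)>0$, this forces $\lambda<\infty$ and $1/\mu(z)\ge c^2(z+\lambda)$. Proposition \ref{prop:reg}(i), applied to $F_z$, gives $\varepsilon/\mu(z)\le z+\lambda$. For $t>0$, let $X^{(t)}$ have law $F_{t-\lambda}$, and put $a(t)=t\,\E[X^{(t)}]$. Then $a$ is real analytic on $(0,\infty)$, and
\[
\varepsilon\le a(t)\le c^{-2}.
\]

\smallskip\noindent\emph{Step 2: a scaling limit.}
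Put $t_m=1/\log m$ and $Y_m=t_mX^{(t_m)}$. We have $\E[Y_m]\ge\varepsilon$ and, by Proposition \ref{prop:reg}(i), $\E[\exp(\varepsilon c^2Y_m)]\le2$. After passing to an infinite subset of $M$, we may assume that $Y_m$ converges in law to some $Y$ with $\varepsilon\le\E[Y]<\infty$, and that
\[
\frac{m\,IG_m}{\log m}\longrightarrow\gamma\in[0,\infty].
\]
For $z>0$, the function $(R_k-cS_k)e^{-zS_k}$ is bounded and continuous on $[0,\infty)^k$. It has mean zero for samples from each $Y_m$, and hence for samples from $Y$. So Proposition \ref{prop:reg}(iii) applies to $Y$, whose support therefore has an accumulation point in $(0,\infty)$.

\smallskip\noindent\emph{Step 3: large samples from $X^{(t)}$.}
For $m\in M$, the expected range of $m$ copies of $X^{(t)}$ is $m\,IG_m\,a(t)/t$. Their expected minimum is bounded in $m$. Thus their expected maximum $e_m(t)$ satisfies
\[
e_m(t)/\log m\longrightarrow\gamma a(t)/t .
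\]
For $0<s<t$, Jensen's inequality gives $e_m(t)\le s^{-1}\log(m\E[\exp(sX^{(t)})])$. Letting $m\to\infty$ and then $s\uparrow t$, we obtain
\begin{equation}\label{eq:upper}
\gamma a(t)\le1\qquad\text{for all }t>0 .
\end{equation}

Now let $y>0$ lie in the support of $Y$, and let $0<t<1/y$. Take $0<\eta<y$ with $t(y+\eta)<1$, and put $I_m=((y-\eta)\log m,(y+\eta)\log m)$. By convergence in law, $\PP(X^{(t_m)}\in I_m)\ge b$ for some $b>0$ and all large $m\in M$. Once $t_m\le t$, the density of the law of $X^{(t)}$ with respect to that of $X^{(t_m)}$ is
\[
e^{-(t-t_m)x}\,\frac{\LL(t_m-\lambda)}{\LL(t-\lambda)}\ge e^{-tx}.
\]
Therefore $m\,\PP(X^{(t)}\in I_m)\ge b\,m^{1-t(y+\eta)}\to\infty$. With probability tending to one, at least one of the $m$ copies falls in $I_m$, so $\gamma a(t)/t\ge y-\eta$. Let $\eta\downarrow0$ and then $t\uparrow1/y$. Together with \eqref{eq:upper}, this gives $\gamma a(1/y)=1$.

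By Step 2, the analytic function $a$ equals $\alpha=1/\gamma$ on a set with an accumulation point in $(0,\infty)$. Hence $a\equiv\alpha$, that is, $-\LL'(z)/\LL(z)=\alpha/(z+\lambda)$. Thus $X\sim\text{Gamma}(\alpha,\lambda)$.
\end{proof}

For a larger set of orders, exact unbiasedness is not needed at any sample size.

\begin{theorem}\label{thm:second}
Let $X$ be non-negative and non-degenerate, with finite mean, and let $M\subset\{2,3,\ldots\}$ satisfy $\sum_{m\in M}1/m=\infty$. Then $X$ is gamma distributed if and only if
\[
\liminf_{n\to\infty}\,n^2|B_{m,n}|=0\qquad\text{for every }m\in M .
\]
\end{theorem}

\begin{proof}
Necessity follows from Theorem \ref{thm:exact}. For sufficiency, Proposition \ref{prop:bias} gives $\E[X^3]<\infty$ and $\E[T_mS_m]=\E[T_mS_m^2]=0$ for $m\in M$. Rescale so that ${\rm Var}(X)=\mu$.

\smallskip\noindent\emph{Step 1: two symmetries.}
Since $\psi_m'(u)=-m\{u^{m-1}-(1-u)^{m-1}\}$, formula \eqref{eq:first} and M\"untz's theorem show that
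\begin{equation}\label{eq:sym1}
\text{the measure }\ W\dd Q-Q\dd u\ \text{ is even.}
\end{equation}
Let $G(u)=\int_{(0,u]}\{V\dd Q+(2+\kappa)Q\dd v\}$ and $J=G(1-)/2-G$. Both functions are bounded. As $\int\psi_m''\dd u=2\psi_m'(1)$, integration by parts gives $\int\psi_m'\dd G=\int\psi_m''J\dd u$. Since $\psi_m''(u)=-m(m-1)\{u^{m-2}+(1-u)^{m-2}\}$, formula \eqref{eq:second} and M\"untz's theorem show that
\begin{equation}\label{eq:sym2}
\text{the measure }\ W^2\dd Q+J\dd u\ \text{ is odd.}
\end{equation}

\smallskip\noindent\emph{Step 2: regularity.}
By \eqref{eq:sym2}, the positive measure $W^2\dd Q$ and its reflection add up to a measure with bounded density. So $Q$ is locally Lipschitz on $(0,1)$, and $J$ is continuous. Statements \eqref{eq:sym1} and \eqref{eq:sym2} are now two linear equations for the values of $WQ'$ at $u$ and $1-u$. Solving them gives, almost everywhere,
\[
W(u)Q'(u)=\frac{W(1-u)\{Q(u)-Q(1-u)\}-J(u)-J(1-u)}{W(u)+W(1-u)} .
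\]
The right side is continuous, so $Q\in C^1(0,1)$. Then $J\in C^1(0,1)$, and the same formula gives $Q\in C^2(0,1)$. Hence Proposition \ref{prop:K} applies.

\smallskip\noindent\emph{Step 3: a maximum principle.}
By \eqref{eq:sym1}, $K'$ is even. The left side of \eqref{eq:key} is $(W^2Q'+J)'$, which is even by \eqref{eq:sym2}. Proposition \ref{prop:K}(iv) therefore gives
\[
HA''+H''A=H',\qquad HK''+H''K=-\kappa H' .
\]
So $Z=K+\kappa A$ satisfies $Z''=(-H''/H)Z$ on $(0,1)$, where $-H''/H\ge0$. Moreover, $Z$ is continuous on $[0,1]$ and vanishes at both ends. On a component of $\{Z>0\}$ it would be convex and zero at the endpoints, which is impossible. The same holds for $-Z$. Thus $K=-\kappa A$.

\smallskip\noindent\emph{Step 4: the constant $\kappa$ vanishes.}
The functions $H'$ and $A'$ are square integrable and have opposite parities. Hence $\mu={\rm Var}(X)=\int\{(H')^2+(A')^2\}\dd u$, while Proposition \ref{prop:K}(i) gives $\mu\kappa=2\kappa\int(A')^2\dd u$. With $U$ uniform on $(0,1)$, it follows that
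\[
0=\kappa\int\{(A')^2-(H')^2\}\dd u=\kappa\int W'(u)W'(1-u)\dd u=\kappa\,{\rm Cov}(Q(U),Q(1-U)).
\]
The covariance equals $\frac12\iint\{Q(u)-Q(v)\}\{Q(1-u)-Q(1-v)\}\dd u\dd v$. The integrand is never positive, and it is negative for $u$ near $1$ and $v$ near $0$ because $X$ is non-degenerate. Therefore $\kappa=0$ and $K\equiv0$. By Proposition \ref{prop:K}(ii), $X$ is gamma distributed.
\end{proof}

\begin{corollary}\label{cor:gap}
Suppose that $X$ is not gamma distributed. There is a set $M_0$ with $\sum_{m\in M_0}1/m<\infty$ such that, for each $m\notin M_0$ and some $C_m>0$,
\[
|B_{m,n}|\ge C_m\,n^{-2}\qquad\text{for all sufficiently large }n .
\]
\end{corollary}

\begin{proof}
Take $M_0=\{m:\ell_m=0\}$, and apply Proposition \ref{prop:bias} and Theorem \ref{thm:second}.
\end{proof}

\section{Illustrative examples and sharpness}\label{sec:04}

In this section, we show that neither hypothesis of Theorem \ref{thm:second} can be relaxed. We begin with the rate.

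\begin{proposition}\label{prop:example}
Let $b=\log(3/2)$, and let $Y$ have density
\[
f(y)=\tfrac32e^{-y}\ind_{(0,b)}(y)+\tfrac98e^{-y}\ind_{(2b,\infty)}(y).
\]
The non-gamma population $X=Y+b^2$ satisfies $B_{m,n}=O(n^{-2})$ for every $m\ge2$.
\end{proposition}

\begin{proof}
Each piece of $f$ has mass $1/2$. We have $\int_0^y(1-v)f(v)\dd v=yf(y)$ for $y<b$, and $\int_y^\infty(v-1)f(v)\dd v=yf(y)$ for $y>2b$. These quantities both tend to $b$ at the respective ends of the gap $(b,2b)$. Hence $\E[Y]=1$ and, for $Y$, the function $W(F(y))$ equals $yf(y)$ off the gap and $b$ on it. The quantile function $Q_Y$ jumps by $b$ at $1/2$, so
\[
W\dd Q_Y=Q_Y\dd u+b^2\delta_{1/2},
\]
where $\delta_{1/2}$ is the unit mass at $1/2$. Taking total masses gives ${\rm Var}(X)={\rm Var}(Y)=1+b^2=\E[X]$. Translation changes neither $W$ nor ${\rm d}Q$. Thus, for $X$, the measure $W\dd Q-Q\dd u=b^2(\delta_{1/2}-{\rm d}u)$ is even. By \eqref{eq:first}, $\E[T_mS_m]=0$ for all $m$, and Proposition \ref{prop:bias} shows that every $\ell_m$ is finite.
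\end{proof}

We turn to the set of orders. Fix $M\subset\{2,3,\ldots\}$ with $\sum_{m\in M}1/m<\infty$, and let $I=[1/2,3/4]$. Call a power series of the form $p(u)=\sum_{m\in M}p_mu^{m-1}$ an \emph{$M$-series}. We need two classical facts.
\begin{itemize}
\item The Clarkson--Erd\H os--Schwartz theorem, in its version for intervals away from the origin \citep{LK1971}: every element of the closed span of $\{u^{m-1}:m\in M\}$ in $L^2(I)$ agrees almost everywhere with an $M$-series of radius of convergence at least $3/4$.
\item Fabry's gap theorem \citep[Chapter 11]{Remmert1998}: a power series whose increasing exponents $n_j$ satisfy $n_j/j\to\infty$ cannot be continued analytically across any point of its circle of convergence. The condition on the exponents follows from $\sum1/n_j<\infty$.
\end{itemize}

We shall perturb the standard exponential law, for which the even and odd parts of $W$ are
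\[
H_0(u)=-\tfrac12\{u\log u+(1-u)\log(1-u)\},\qquad A_0(u)=\tfrac12\{u\log u-(1-u)\log(1-u)\}.
\]
Let $\mathcal C$ be the closed span of $\{\psi_m':m\in M\}$ in the real space $L^2(I)$. For $\varphi\in L^2(I)$, let $k_\varphi$ be the solution of $H_0k''+H_0''k=\varphi$ on $I$ with $k(3/4)=k'(3/4)=0$.

\begin{proposition}\label{prop:onto}
The space $\mathcal C^\perp$ is infinite dimensional, and the linear map
\[
\varphi\longmapsto\Big(k_\varphi(1/2),\ \int_IA_0''k_\varphi\dd u\Big)
\]
sends it onto $\mathbb R^2$.
\end{proposition}

\begin{proof}
Let $\mathcal E$ be the closed span of $\{u^{m-1}:m\in M\}$ in $L^2(I)$. By the closed graph theorem, passing from an element of $\mathcal E$ to its $M$-series is a bounded map into the bounded holomorphic functions on $\{|u|<2/3\}$. Since $1-u\in[1/4,1/2]$ for $u\in I$, Montel's theorem shows that $p\mapsto p(1-\cdot)$ is compact from $\mathcal E$ to $L^2(I)$. An isometry minus a compact operator has closed range. The range of $p\mapsto p-p(1-\cdot)$ is thus closed, and it contains $\psi_m'$ for $m\in M$. So every $\eta\in\mathcal C$ has the form
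\begin{equation}\label{eq:eta}
\eta(u)=p(u)-p(1-u),
\end{equation}
where $p$ is an $M$-series of radius $\rho\ge3/4$. In particular, $\eta$ is analytic on $[1/2,3/4)$. The indicators of the intervals $[1/2,x]$, $1/2<x<3/4$, are therefore linearly independent modulo $\mathcal C$. This proves the first claim.

Suppose that $\lambda_1k_\varphi(1/2)+\lambda_2\int_IA_0''k_\varphi\dd u=0$ for all $\varphi\in\mathcal C^\perp$. We must show that $\lambda_1=\lambda_2=0$. Let $\eta$ solve
\begin{equation}\label{eq:adj}
(H_0\eta)''+H_0''\eta=\lambda_2A_0'',\qquad \eta(1/2)=0,\qquad (H_0\eta)'(1/2)=\lambda_1 .
\end{equation}
Two integrations by parts give $\int_I\eta\varphi\dd u=\lambda_1k_\varphi(1/2)+\lambda_2\int_IA_0''k_\varphi\dd u$. Hence $\eta\in\mathcal C$, and \eqref{eq:eta} holds.

Assume that $\rho\le1$. The functions $H_0$ and $A_0$ are holomorphic in the strip $0<{\rm Re}\,u<1$. So \eqref{eq:eta} solves the differential equation in \eqref{eq:adj} throughout the convex set $\Omega=\{|u|<\rho,\ |1-u|<\rho\}$. Choose a non-real $u_0$ with $|u_0|=\rho$, $|1-u_0|<\rho$ and $H_0(u_0)\ne0$. It lies in the strip. On a small disc about $u_0$, the equation is linear with holomorphic coefficients and non-vanishing leading coefficient, so $\eta$ extends from $\Omega$ to this disc. Then so does $p=\eta+p(1-\cdot)$, contrary to Fabry's theorem.

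Thus $\rho>1$. Consequently, $\eta$ is holomorphic near $[0,1]$ and solves the differential equation on $(0,1)$. The functions $H_0''$ and $A_0''$ are rational. The equation therefore shows that $\{(1-u)\eta(u)\}''\log(1-u)$ agrees, for $u<1$ near $1$, with a function meromorphic at $1$. This forces $\{(1-u)\eta\}''\equiv0$. So $(1-u)\eta$ is affine and vanishes at $1$, which means that $\eta$ is constant. Now \eqref{eq:adj} gives $\eta\equiv0$ and $\lambda_1=\lambda_2=0$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $M\subset\{2,3,\ldots\}$ satisfy $\sum_{m\in M}1/m<\infty$. There is a non-gamma population, with a positive continuous density on $(0,\infty)$ and finite moments of all orders, for which $B_{m,n}=O(n^{-3})$ for every $m\in M$.
\end{theorem}

\begin{proof}
\emph{Step 1: a system of differential equations.}
By Proposition \ref{prop:onto}, there are linearly independent $\varphi_1,\varphi_2,\varphi_3\in\mathcal C^\perp$ such that the images of $\varphi_1$ and $\varphi_2$ span $\mathbb R^2$. Put $\varphi=t_1\varphi_1+t_2\varphi_2+t_3\varphi_3$. For $a_1,a_2$ near $1$, let
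\[
W_-(u)=-(a_1-u)\log(1-u/a_1),\qquad W_+(u)=(1-u)\log\{a_2/(1-u)\}.
\]
Both functions solve $WW''=W'-1$. On $I$, consider the system
\begin{equation}\label{eq:system}
HA''+H''A=H',\qquad HH''+AA''=A'-1-K',\qquad HK''+H''K=\varphi ,
\end{equation}
for unknown functions $H,A,K$. At $u=3/4$ we require that $K=K'=0$, and that $H$ and $A$ have the same values and first derivatives as
\begin{equation}\label{eq:outer}
\tfrac12\{W_+(u)+W_-(1-u)\}\qquad\text{and}\qquad\tfrac12\{W_+(u)-W_-(1-u)\},
\end{equation}
respectively. For $t=(t_1,t_2,t_3)=0$, the solution is \eqref{eq:outer} with $K\equiv0$. If also $a=(a_1,a_2)=(1,1)$, it is $(H_0,A_0,0)$, and $H_0>|A_0|$ on $I$.

Where $H>|A|$, the first two equations can be solved for $H''$ and $A''$. With $P=HK'+\int_u^{3/4}\varphi\dd v$, the third becomes $P'=H'K'-H''K$. So \eqref{eq:system} is a first-order system for $(H,H',A,A',K,P)$ whose right side is smooth in the state and in $t$, with all these derivatives jointly continuous with $u$. For $(a,t)$ near $((1,1),0)$, the solution therefore exists on all of $I$, and it depends in a $C^1$ way on $(a,t)$, uniformly on $I$. The same holds for $H''$, $A''$ and $K'$. The function $K'$ is absolutely continuous.

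\smallskip\noindent\emph{Step 2: choice of the parameters.}
We impose the four conditions
\begin{equation}\label{eq:four}
2A(1/2)=0,\qquad 2H'(1/2)=0,\qquad K(1/2)=0,\qquad\int_IA''K\dd u=0,
\end{equation}
which hold at $((1,1),0)$. For $t=0$, the last two left sides vanish identically, and the first two are
\[
\tfrac12\log(2a_2)+(a_1-\tfrac12)\log\Big(1-\frac1{2a_1}\Big),\qquad
-\log(2a_2)-\log\Big(1-\frac1{2a_1}\Big).
\]
Their Jacobian determinant with respect to $a$ at $(1,1)$ is $\log2\ne0$. At $((1,1),0)$ we have $K\equiv0$, so $\partial K/\partial t_i=k_{\varphi_i}$. The Jacobian matrix of \eqref{eq:four} with respect to $(a_1,a_2,t_1,t_2)$ is thus block triangular, and it is invertible by the choice of $\varphi_1,\varphi_2$. By the implicit function theorem, \eqref{eq:four} has solutions arbitrarily close to $((1,1),0)$ with $t_3\ne0$. For these, $\varphi\ne0$.

\smallskip\noindent\emph{Step 3: the population.}
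Extend $H$ evenly, and $A$ and $K$ oddly, to $[1/4,3/4]$, and put $K=0$ elsewhere. Define $W$ as $W_-$ on $[0,1/4]$, as $H+A$ on $[1/4,3/4]$ and as $W_+$ on $[3/4,1]$. By \eqref{eq:four} and the conditions at $3/4$, both $W$ and $K$ belong to $C^1(0,1)$. Adding and subtracting the first two equations in \eqref{eq:system} shows that $WW''=W'-1-K'$ on each piece. Hence $Q=1-W'$ belongs to $C^1(0,1)$ and satisfies
\begin{equation}\label{eq:Q}
WQ'=Q+K' .
\end{equation}
In particular, $Q'$ is locally absolutely continuous.

We have $Q(u)=-\log(1-u/a_1)$ on $(0,1/4]$ and $Q(u)=\log\{a_2/(1-u)\}$ on $[3/4,1)$. On $[1/4,3/4]$, $Q'$ is uniformly close to $1/(1-u)$, and hence positive, if the parameters are close enough to $((1,1),0)$. So $Q$ is the quantile function of a variable $X$ with a positive continuous density on $(0,\infty)$ and an exponential tail.

As $W(0)=W(1)=0$, the mean of $X$ is $1$. By \eqref{eq:Q}, its variance is $\int WQ'\dd u=1$. Thus $W$ and $K$ are the functions attached to $X$ in Section \ref{sec:02}. Since $\varphi\ne0$, we have $K\not\equiv0$, and $X$ is not gamma by Proposition \ref{prop:K}(ii).

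\smallskip\noindent\emph{Step 4: the bias.}
The function $K'$ is even, so \eqref{eq:first} gives $\E[T_mS_m]=0$ for all $m$. Proposition \ref{prop:K}(i) and \eqref{eq:four} give
\[
\kappa=-2\int A'K'\dd u=4\int_IA''K\dd u=0 .
\]
The function $W^2Q'=W(Q+K')$ tends to $0$ at both ends of $(0,1)$. Integrating by parts in \eqref{eq:second}, and using Proposition \ref{prop:K}(iv) and the fact that $\psi_m'$ is odd, we obtain
\[
\E[T_mS_m^2]=-\int\psi_m'(HK''+H''K)\dd u=-2\int_I\psi_m'\varphi\dd u=0,\qquad m\in M .
\]
The last assertion of Proposition \ref{prop:bias} completes the proof.
\end{proof}

\section{Concluding remarks}\label{sec:05}

Among non-negative, non-degenerate populations with finite mean, the unbiasedness of the whole family of $m$th Gini index estimators holds only for gamma laws, and any infinite set of orders is enough to detect this. Theorems \ref{thm:second} and \ref{thm:sharp} show that bias $o(n^{-2})$ on a set $M$ of orders characterizes the gamma family if and only if $\sum_{m\in M}1/m=\infty$. Proposition \ref{prop:example} shows that bias $O(n^{-2})$ does not, even when all orders are used. Our proof of Theorem \ref{thm:exact} lets $m$ tend to infinity, and we make no claim about exact unbiasedness for a finite set of orders.

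\end{document}
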